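# The Growth of the Condition Number under Optimally Conditioned Quasi-Newton Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Storey found all quasi-Newton updates that are optimally conditioned relative to the previous matrix. We determine how well conditioned the matrices themselves can be kept during $k$ such updates, on strongly convex functions with Lipschitz continuous gradient. With $n\ge3$ variables the best worst-case order of the condition number is $k^2$. One rule for choosing among the updates attains this order, and no deterministic rule does better, even along quasi-Newton directions with strong Wolfe steps. If the choice is confined to the self-scaling Broyden family, and the gradients are taken at arbitrary points, the best order is $k^{n-1}$ and is attained by the self-dual update. In this setting updates of increased rank are therefore necessary for the best order when $n\ge4$.

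**Keywords.** Unconstrained optimization, quasi-Newton updates, optimal conditioning, worst-case growth, lower bounds.

**AMS (MOS) subject classifications:** 65K10, 90C53, 15A42.

## 1. Introduction

Suppose that $f:\mathbb R^n\to\mathbb R$, $n\ge2$, is to be minimized by a quasi-Newton method. Write $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$. At each iteration a symmetric positive definite matrix $H=H_k$ is replaced by another, $H^+=H_{k+1}$, with $H^+\gamma=\delta$. The update is *optimally conditioned* if, among all such matrices, it minimizes the spectral condition number $K(Z^{-1}H^+Z^{-T})$, where $ZZ^T=H$. Put

$$b=\frac{\gamma^TH\gamma}{\delta^T\gamma},\qquad h=\frac{\delta^TH^{-1}\delta}{\delta^T\gamma},\qquad \xi_\pm=h\left(1\pm\sqrt{1-\frac1{bh}}\right).$$

Optimal conditioning within the Broyden family was studied by Davidon (1975), Oren and Spedicato (1976), Lukšan (1990) and Wolkowicz (1994), among others. Hu and Storey (1991) described the set $\mathcal U$ of all optimally conditioned updates. It contains one self-scaling Broyden update for each scaling factor $\xi\in[\xi_-,\xi_+]$. We call these the *Broyden members*, and those with $1/b\le\xi\le h$ the *Oren–Spedicato members*. The choice $\xi=\sqrt{h/b}$ is the *self-dual update* of Oren and Spedicato. For the remaining members of $\mathcal U$ the rank of $H^+-\xi H$ can be as large as $n$. All members are equally good by the defining criterion, and Hu and Storey compared several choices numerically.

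The criterion concerns a single update, but its purpose is to keep $K(H_k)$ small over many. Let $\mathcal F_\kappa$ be the class of strongly convex functions with Lipschitz continuous gradient for which the ratio of the Lipschitz constant to the modulus of convexity is at most $\kappa$. For $f\in\mathcal F_\kappa$ any two distinct points give a pair with

$$\|\delta\|\,\|\gamma\|\le\Gamma\,\delta^T\gamma,\qquad \delta^T\gamma>0,\tag{1.1}$$

where $\Gamma=(\kappa+1)/(2\sqrt\kappa)$. The earlier bounds on $K(H_k)$ known to us in this generality are exponential in $k$. For BFGS, the arguments of Powell (1976) and Byrd and Nocedal (1989) bound $\|H_k^{-1}\|$ linearly but $\|H_k\|$ only exponentially. For the Oren–Spedicato members, the theorem of Oren and Luenberger (1974) for quadratics can be applied to the mean Hessian of each step, and gives $K(H^+)\le\kappa^2K(H)$. Bounds independent of $k$ are available for limited memory methods, which discard old pairs (see, e.g., Li, 2026).

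We show that suitable optimally conditioned updates give polynomial growth, and we find the best exponents. For fixed $n$ and $\kappa>1$, the least worst-case order of $\max_{j\le k}K(H_j)$ over deterministic rules is as follows.

| Updates allowed | Best order | Attained by | Lower bound proved for |
|---|---|---|---|
| All of $\mathcal U$, $n\ge3$ | $k^2$ | Rule of Theorem 3.2 | Line search runs |
| Oren–Spedicato members | $k^{n-1}$ | Self-dual update | Line search runs |
| Broyden members | $k^{n-1}$ | Self-dual update | Arbitrary points $x_k$ |

The upper bounds hold for every sequence of pairs satisfying (1.1). In the lower bounds the function, and the points or Wolfe step lengths, are chosen according to the rule. When $n=2$ the set $\mathcal U$ has one element and the order is $k$.

## 2. Preliminary Results

Eigenvalues are numbered in decreasing order. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the sum of the singular values.

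We first put $\mathcal U$ into exponential form. Let $s$ and $y$ be the unit vectors along $Z^{-1}\delta$ and $Z^T\gamma$, and let $\theta$ be the angle between them, so that $\cos\theta=(bh)^{-1/2}$. Put $\rho=\sqrt{h/b}$. If $\theta=0$ then $\mathcal U=\{\rho H\}$. Otherwise define $\ell>0$ by $\tanh\ell=\sin\theta$, and let

$$u=\frac{s+y}{\|s+y\|},\quad v=\frac{s-y}{\|s-y\|},\quad X=uv^T+vu^T=\frac{ss^T-yy^T}{\sin\theta},\quad \Pi=I-uu^T-vv^T.$$

Note that $\cosh\ell=1/\cos\theta$ and $\sin\theta\le\ell\le\tan\theta$.

**Lemma 2.1**

*If $\theta>0$, the members of $\mathcal U$ are the matrices*

$$H^+=\rho Ze^{\ell Y}Z^T,\qquad Y=X+D,\qquad D=D^T=\Pi D\Pi,\qquad\|D\|\le1.\tag{2.1}$$

*The Broyden members have $D=d\Pi$, the Oren–Spedicato members have in addition $|\ell d|\le\log\cosh\ell$, and the self-dual update has $D=0$.*

**Proof**

Theorem 3.1 of Hu and Storey (1991) states that $H^+\in\mathcal U$ if and only if the symmetric matrix $Z^{-1}H^+Z^{-T}$ has the following form. It leaves $\operatorname{span}\{s,y\}$ invariant and acts there as the unique symmetric map that takes $y$ to $\rho s$ and has eigenvalues $\xi_\pm$. On the orthogonal complement its eigenvalues lie in $[\xi_-,\xi_+]$. For a Broyden member it equals $\xi I$ on that complement.

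Now $h=\rho\cosh\ell$, $1/b=\rho/\cosh\ell$ and $\xi_\pm=\rho e^{\pm\ell}$. In the basis $u,v$,

$$y=\begin{pmatrix}\cos\frac\theta2\\-\sin\frac\theta2\end{pmatrix},\qquad s=\begin{pmatrix}\cos\frac\theta2\\ \sin\frac\theta2\end{pmatrix},\qquad e^{\ell X}=\frac1{\cos\theta}\begin{pmatrix}1&\sin\theta\\ \sin\theta&1\end{pmatrix}.$$

Hence $e^{\ell X}y=s$, and the lemma follows. $\square$

**Lemma 2.2**

*Let (1.1) and (2.1) hold and let $t>0$. Put $W=\sqrt{t\rho}\,Ze^{\ell Y/2}$ and $A=W^TW=\sum\lambda_ie_ie_i^T$, with orthonormal $e_i$. Then $A$ has the eigenvalues of $tH^+$, and $e^{-\ell Y/2}Ae^{-\ell Y/2}$ has those of $t\rho H$. With $u_i=u^Te_i$ and $a_m=u_1^2+\dots+u_m^2$,*

$$\sum_{i,j}u_i^2u_j^2\cosh\log\frac{\lambda_i}{\lambda_j}\le\Gamma^2,\qquad a_m(1-a_m)\le\Gamma^2\frac{\lambda_{m+1}}{\lambda_m}\quad(1\le m<n).\tag{2.2}$$

**Proof**

The statements on eigenvalues follow from $WW^T=tH^+$ and $e^{-\ell Y/2}Ae^{-\ell Y/2}=t\rho Z^TZ$.

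The matrix $J=2uu^T-I$ satisfies $Jy=s$ and $JXJ=-X$. It therefore fixes the vector $e^{\ell X/2}y=e^{-\ell X/2}s$, which must be a multiple of $u$. Thus $\delta$ is parallel to $Wu$ and $\gamma$ to $W^{-T}u$, and (1.1) becomes

$$(u^TAu)(u^TA^{-1}u)\le\Gamma^2.$$

This is the first inequality. The second follows from $u^TAu\ge\lambda_ma_m$ and $u^TA^{-1}u\ge(1-a_m)/\lambda_{m+1}$. $\square$

The next lemma will be applied forwards in time for the lower bounds and backwards for the upper bounds.

**Lemma 2.3**

*Let $A=\sum\lambda_ie_ie_i^T$ be positive definite and $P=\sum p_ie_ie_i^T$, where $p_1\ge\dots\ge p_n$. Let $Y$ be symmetric with $\|Y\|\le1$, let $\ell\ge0$, and let $\lambda_i'$ be the eigenvalues of $A^{1/2}e^{\ell Y}A^{1/2}$, which are also those of $e^{\ell Y/2}Ae^{\ell Y/2}$. Then*

$$\sum_ip_i\log\frac{\lambda_i'}{\lambda_i}\ge\ell\operatorname{tr}(PY).\tag{2.3}$$

*If $p_1-p_n\le1$, the right-hand side can be increased by $\ell^2\|PY-YP\|^2/(2+2\ell)$.*

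**Proof**

Let $V=(e_1,\dots,e_m)$, $E_m=VV^T$, $C(t)=V^Te^{tY}V$ and $\psi(t)=\log\det C(t)$. By interlacing,

$$\lambda_1'\cdots\lambda_m'\ge\lambda_1\cdots\lambda_m\det(V^Te^{\ell Y}V).\tag{2.4}$$

For $m=n$ equality holds and $\psi(\ell)=\ell\operatorname{tr}Y$.

Let $m<n$. The columns of $Q=e^{tY/2}VC^{-1/2}$ are orthonormal, and $C^{-1/2}C^{(r)}C^{-1/2}=Q^TY^rQ$ for the $r$-th derivative. Complete these columns to an orthonormal basis and partition $Y$ accordingly into blocks $Y_{ij}$. Differentiation gives

$$\psi''=\operatorname{tr}(Y_{12}Y_{21}),\qquad \psi'''=\operatorname{tr}(Y_{12}Y_{22}Y_{21})-\operatorname{tr}(Y_{21}Y_{11}Y_{12})\ge-2\psi''.$$

As in Bach (2010), we integrate this to obtain $\psi''(t)\ge e^{-2t}\psi''(0)$. Also $\psi(0)=0$, $\psi'(0)=\operatorname{tr}(E_mY)$ and $\psi''(0)\ge\|E_mY-YE_m\|^2$. Since $(2\ell-1+e^{-2\ell})/4\ge\ell^2/(2+2\ell)$,

$$\psi(\ell)\ge\ell\operatorname{tr}(E_mY)+\frac{\ell^2}{2+2\ell}\|E_mY-YE_m\|^2.$$

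Now $P=p_nI+\sum_{m<n}(p_m-p_{m+1})E_m$. Take logarithms in (2.4) and sum with these weights to get (2.3). If $p_1-p_n\le1$, the weights with $m<n$ have sum at most one, and the Cauchy–Schwarz inequality gives the last assertion. $\square$

The following result expresses what the additional rank can achieve.

**Lemma 2.4**

*Let $P$ be symmetric, with greatest and least eigenvalues satisfying $0<p_1-p_n\le1$, and with corresponding unit eigenvectors $e$ and $e'$. Let $u,v$ be orthonormal and $\Pi=I-uu^T-vv^T$. If $(u^Tx)^2(1-(u^Tx)^2)\le\varepsilon^2$ for $x=e$ and $x=e'$, where $0\le\varepsilon\le1/4$, then*

$$2|u^TPv|\le\|\Pi P\Pi\|_*+12\varepsilon.$$

**Proof**

If $(u^Te)^2\ge1/2$, then $2|u^TPv|\le2\|(P-p_1I)u\|\le2\sqrt2\,\varepsilon$, and similarly for $e'$. So assume that both squares are less than $1/2$, and hence at most $2\varepsilon^2$. Let $\operatorname{spr}P$ be the difference between the greatest and least eigenvalues of $P$ compressed to the range of $\Pi$. It is at most $\|\Pi P\Pi\|_*$.

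We first show that

$$2|u^TPv|\le\operatorname{spr}P\quad\text{if }u\perp e,e'.\tag{2.5}$$

We may assume $u^TPv\ne0$. Write $Pu=(u^TPu)u+\sigma z$, where $\sigma>0$ and $z$ is a unit vector orthogonal to $u$, $e$ and $e'$. Put $a=z^TPz$. The inequality $z^T(p_1I-P)(P-p_nI)z\ge0$ gives the variance bound of Bhatia and Davis (2000),

$$\sigma^2\le\|(P-aI)z\|^2\le(p_1-a)(a-p_n).$$

The compression of $P-aI$ to $\operatorname{span}\{e,e',z\}$ is $\operatorname{diag}(p_1-a,p_n-a,0)$. Let $\bar v$ be the normalized projection of $v$ on this space, so that $|\bar v^Tz|\ge|v^Tz|$. The plane orthogonal to $\bar v$ in this space lies in the range of $\Pi$. The compression of $P-aI$ to that plane has determinant $-(p_1-a)(a-p_n)(\bar v^Tz)^2$. Its two eigenvalues therefore differ by at least $2\sigma|v^Tz|=2|u^TPv|$, which proves (2.5).

In general the projection of $u$ on $\operatorname{span}\{e,e'\}$ has length at most $2\varepsilon$. So there is a plane rotation $R$ with $Ru\perp e,e'$ and $\|R-I\|\le3\varepsilon$. Inequality (2.5) applies to $\tilde P=R^TPR$. Since $P$ is within $1/2$ of a multiple of $I$, we have $\|\tilde P-P\|\le3\varepsilon$. Replacing $\tilde P$ by $P$ changes each side of (2.5) by at most $6\varepsilon$. $\square$

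Our examples prescribe the iterates first and find the function afterwards, as in Powell (1984) and Liu et al. (2026).

**Lemma 2.5**

*Let $x_{k+1}=x_k+\delta_k$, $g_{k+1}=g_k+\gamma_k$ and $f_{k+1}=f_k+\frac12(g_k+g_{k+1})^T\delta_k$, where*

$$0<\|\delta_{k+1}\|\le\tfrac14\|\delta_k\|,\qquad\|\gamma_k-\delta_k\|\le\varepsilon\|\delta_k\|.$$

*Given $\kappa>1$, if $\varepsilon$ is small enough in terms of $n$ and $\kappa$, there is $f\in\mathcal F_\kappa$ with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.*

**Proof**

Put $r_k=g_k-x_k$ and $\psi_k=f_k-\frac12\|x_k\|^2$. Then $\|r_{k+1}-r_k\|\le\varepsilon\|\delta_k\|$ and $\psi_{k+1}-\psi_k=\frac12(r_k+r_{k+1})^T\delta_k$. The polygonal path between $x_i$ and $x_j$ has length at most $2\|x_j-x_i\|$. Summing along it gives, for all $i,j$,

$$\|r_j-r_i\|\le2\varepsilon\|x_j-x_i\|,\qquad|\psi_j-\psi_i-r_i^T(x_j-x_i)|\le4\varepsilon\|x_j-x_i\|^2.$$

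These are the hypotheses of the $C^{1,1}$ extension theorem (Whitney, 1934, Glaeser, 1958). It provides a function $\psi$ on $\mathbb R^n$ with values $\psi_k$ and gradients $r_k$ at the $x_k$, whose gradient has Lipschitz constant at most $C_n\varepsilon$. Here $C_n$ depends only on $n$. Take $f=\frac12\|x\|^2+\psi$. $\square$

## 3. Updates with Polynomial Growth

Throughout this section the pairs $(\delta_k,\gamma_k)$ are arbitrary, subject to (1.1). We begin with the self-dual update.

**Theorem 3.1**

*If every update is the self-dual update, then*

$$K(H_k)\le\left(K(H_0)+4\Gamma^2k\right)^{n-1}.$$

**Proof**

Let $\tau_m(H)=\lambda_1(H)\cdots\lambda_m(H)/(\det H)^{m/n}$, so that $\tau_0=\tau_n=1$. We claim that, for $1\le m<n$,

$$\tau_m(H)^2\ge\tau_m(H^+)^2\left(1-4\Gamma^2\frac{\lambda_{m+1}(H^+)}{\lambda_m(H^+)}\right).\tag{3.1}$$

This is clear if $\theta=0$. Otherwise take $A$ as in Lemma 2.2, and put $V=(e_1,\dots,e_m)$ and $V'=(e_{m+1},\dots,e_n)$. Since $\operatorname{tr}X=0$, inequality (2.4) with $Y=-X$ gives $\tau_m(H)\ge\Delta\,\tau_m(H^+)$, where

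$$\Delta=\det(V^Te^{-\ell X}V)=\det(V'^Te^{\ell X}V').$$

The second equality is Jacobi's identity for complementary minors.

The matrices $e^{\pm\ell X}-(I-2uu^T)$ vanish on the range of $\Pi$. In the basis $u,v$ they equal

$$\begin{pmatrix}\cosh\ell+1&\pm\sinh\ell\\ \pm\sinh\ell&\cosh\ell-1\end{pmatrix},$$

so they are positive semidefinite. The first expression for $\Delta$ now gives $\Delta\ge1-2a_m$ if $a_m\le1/2$, and the second gives $\Delta\ge2a_m-1$ if $a_m\ge1/2$. Thus $\Delta^2\ge1-4a_m(1-a_m)$, and (3.1) follows from (2.2).

Let $T_k=K(H_0)+4\Gamma^2k$. We prove by induction that

$$\tau_m(H_k)\le T_k^{m(n-m)/2},\qquad0\le m\le n.\tag{3.2}$$

For $k=0$ this follows from $\tau_m^n=\prod_{i\le m<j}\lambda_i/\lambda_j$. Suppose that (3.2) holds for $k$ but not for $k+1$. Choose $m$ to maximize $\tau_m(H_{k+1})/T_{k+1}^{m(n-m)/2}$. Then $1\le m<n$ and, for the matrix $H_{k+1}$,

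$$\frac{\lambda_m}{\lambda_{m+1}}=\frac{\tau_m^2}{\tau_{m-1}\tau_{m+1}}\ge T_{k+1}.$$

Hence (3.1) gives

$$\tau_m(H_k)^2>T_{k+1}^{m(n-m)}\frac{T_k}{T_{k+1}}\ge T_k^{m(n-m)},$$

which is a contradiction. The theorem follows from (3.2), because $K=\tau_1\tau_{n-1}$. $\square$

We now use the whole of $\mathcal U$. Let $w=17\log(2\Gamma^2)$ and

$$\chi(\zeta)=\begin{cases}0,&\zeta\le0,\\ \zeta^2/(2w),&0\le\zeta\le w,\\ \zeta-w/2,&\zeta\ge w.\end{cases}$$

For a positive definite matrix $A$ define

$$F_\pm(A)=\exp\sum_i\chi(\pm\log\lambda_i(A)),\qquad F=F_++F_-,\qquad\mu(A)=\min_{t>0}F(tA).$$

Since $\zeta\le\chi(\zeta)+w/2$ for all $\zeta$, we have $K\le e^wF_+F_-\le e^wF^2/4$, and so

$$K(A)\le\tfrac14e^w\mu(A)^2.\tag{3.3}$$

The function $\mu$ is continuous and $\mathcal U$ is compact, so $\mu$ has a minimizer in $\mathcal U$.

**Theorem 3.2**

*If every update is chosen to minimize $\mu(H^+)$ over $\mathcal U$, then*

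$$K(H_k)\le\tfrac14e^w\left(\mu(H_0)+Lk\right)^2,\qquad L=5\cdot10^7\,\Gamma^2e^{2w}.$$

*In particular, for $H_0=I$ we have $\mu(H_0)=2$ and the bound is independent of $n$.*

**Proof**

Write $\mu=\mu(H)$ and $\mu^+=\mu(H^+)$. By (3.3) it is enough to show that $\mu^+\le\mu+L$. We may assume that

$$\mu^+>\mu,\qquad\mu^+\ge L,\tag{3.4}$$

and hence that $\theta>0$. Choose $t$ with $F(tH^+)=\mu^+$ and take $A$ as in Lemma 2.2. Put $\zeta_i=\log\lambda_i$ and $\omega_\pm=F_\pm(A)/F(A)$.

The function $\log F$ is convex and continuously differentiable in the $\zeta_i$, with partial derivatives

$$p_i=\omega_+\chi'(\zeta_i)-\omega_-\chi'(-\zeta_i).$$

These satisfy $p_1\ge\dots\ge p_n$, $p_1-p_n\le1$ and $|p_i-p_j|\le|\zeta_i-\zeta_j|/w$. With $P=\sum p_ie_ie_i^T$, the gradient of $\log F$ at the matrix $A$ is $A^{-1}P$. Define

$$G=2u^TPv,\qquad N=\|\Pi P\Pi\|_*,\qquad\beta=\|PY-YP\|.$$

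*Step 1: optimality conditions.* The optimality of $t$ gives $\operatorname{tr}P=0$. Let $S$ and $Q$ be the restrictions of $e^{\ell D}$ and $\Pi P\Pi$ to the range of $\Pi$. We obtain another member of $\mathcal U$ on replacing $S$ by any symmetric $S'$ with eigenvalues in $[e^{-\ell},e^\ell]$. Multiplied by $t$, this member has the eigenvalues of $A^{1/2}(I+\Delta)A^{1/2}$, where $\Delta=S^{-1/2}(S'-S)S^{-1/2}$, extended by zero on $u$ and $v$.

The matrices $S'$ form a convex set, so $\operatorname{tr}(P\Delta)\ge0$ for all of them. That is, $S$ minimizes $\operatorname{tr}(\tilde QS')$, where $\tilde Q=S^{-1/2}QS^{-1/2}$. Hence $S=e^{-\ell}I$ on the positive eigenspaces of $\tilde Q$, and $S=e^\ell I$ on the negative ones. The positive and negative subspaces of $Q=S^{1/2}\tilde QS^{1/2}$ are then those of $\tilde Q$, and $D$ equals $-I$ and $I$ on them respectively. Therefore $\operatorname{tr}(PY)=G-N$.

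Convexity and $\operatorname{tr}P=0$ give, for every $t'>0$,

$$\log F(t'H)\ge\log\mu^++\sum_ip_i\log\frac{\lambda_i(t\rho H)}{\lambda_i}.$$

Applying Lemma 2.3 with $-Y$ in place of $Y$, we obtain

$$\log\frac{\mu^+}\mu\le\ell(G-N)-\frac{\ell^2\beta^2}{2+2\ell}.\tag{3.5}$$

*Step 2: $N$ is small.* Let $\bar p=u^TPu$ and $\sigma=\|Pu-\bar pu\|$. The function $r\mapsto\cosh\sqrt r$ is convex, so (2.2) and Jensen's inequality give

$$\sigma^2=\frac12\sum_{i,j}u_i^2u_j^2(p_i-p_j)^2\le\frac1{2w^2}\sum_{i,j}u_i^2u_j^2(\zeta_i-\zeta_j)^2\le\frac{\log^2(2\Gamma^2)}{2w^2}<\frac1{24^2}.$$

By (3.4) and (3.5),

$$N<G\le2\sigma<1/12.\tag{3.6}$$

*Step 3: $\beta$ is not small.* Since $\operatorname{tr}P=0$,

$$\tfrac12\|P\|_*=\omega_+\sum_i\chi'(\zeta_i)=\omega_-\sum_i\chi'(-\zeta_i).\tag{3.7}$$

One of $\omega_\pm$, say $\omega_+$, is at least $1/2$. Then $\sum\chi(\zeta_i)\ge\log(L/2)>w/2$. Now

$$\chi(\zeta)\le\tfrac12w\chi'(\zeta)\quad\text{for }\zeta\le w,\tag{3.8}$$

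and $\chi'=1$ beyond $w$. It follows that $\sum\chi'(\zeta_i)\ge1$, and so $\|P\|_*\ge1$.

Because $v=Yu$, we have $\|Pv-\bar pv\|\le\beta+\sigma$. Also $|\bar p+v^TPv|=|\operatorname{tr}\Pi P\Pi|\le N$, so that $2|\bar p|\le N+\beta+\sigma$. Thus $\|Pu\|+\|Pv\|\le N+2\beta+3\sigma$. Writing $P=\Pi P\Pi+(I-\Pi)P+\Pi P(I-\Pi)$ and using (3.6), we find

$$1\le\|P\|_*\le N+2(\|Pu\|+\|Pv\|)\le3N+4\beta+6\sigma<4\beta+\tfrac12.$$

Hence $\beta>1/8$.

*Step 4: $G$ exceeds $N$ only slightly.* Put $\varepsilon^2=5\Gamma^2e^{2w}/\mu^+$, which is at most $10^{-7}$. By interlacing, the $i$-th eigenvalue of $Q$ is at least $p_{i+2}$. Therefore

$$\omega_+\sum_{i\ge3}\chi'(\zeta_i)\le N<1/12.$$

With (3.7) and $\|P\|_*\ge1$ this gives $\omega_+>1/5$, whichever of $\omega_\pm$ is the larger. It follows that $\sum_{i\ge3}\chi'(\zeta_i)<1$, and then from (3.8) that $\sum_{i\ge3}\chi(\zeta_i)<w/2$.

If $\zeta_2\ge w$, then $p_1=p_2$ and there is a unit eigenvector $e$ of $P$ for $p_1$ with $u^Te=0$. If $\zeta_2<w$, then $\chi(\zeta_1)\ge\log(\mu^+/5)-w>0$, so that $\zeta_1-\zeta_2\ge\log(\mu^+/5)-2w$. In this case take $e=e_1$, for which (2.2) gives $u_1^2(1-u_1^2)\le\varepsilon^2$. The same argument at the lower end of the spectrum provides $e'$. Lemma 2.4 now shows that $G-N\le12\varepsilon$.

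*Step 5: conclusion.* Inequality (3.5) has become

$$\log\frac{\mu^+}\mu\le12\varepsilon\ell-\frac{\ell^2}{128(1+\ell)}.$$

Since $12\varepsilon<1/256$, the right-hand side is negative for $\ell\ge1$. For $\ell\le1$ it is at most $12\varepsilon\ell-\ell^2/256\le9216\,\varepsilon^2$. Hence

$$\mu^+-\mu\le\mu^+\log(\mu^+/\mu)\le46080\,\Gamma^2e^{2w}\le L.\qquad\square$$

**Note 3.1** It is not necessary to know $\Gamma$ in advance. The rule may use the largest value of $\|\delta_j\|\|\gamma_j\|/\delta_j^T\gamma_j$ seen so far, since increasing $w$ cannot increase $\mu$.

## 4. Lower Bounds

By a *rule* we mean any deterministic way of selecting $H_{k+1}$ from $\mathcal U$, using $H_0$ and the points, function values and gradients at $x_0,\dots,x_{k+1}$. A *line search run* is a sequence $x_{k+1}=x_k-\alpha_kH_kg_k$, $\alpha_k>0$, satisfying the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^T\delta_k,\qquad|g_{k+1}^T\delta_k|\le c_2|g_k^T\delta_k|.\tag{4.1}$$

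In this section $\eta>0$ is sufficiently small, and the constants implied by $O(\cdot)$ depend only on $n$. Let $H=\sum\lambda_ie_ie_i^T$ and $Z=H^{1/2}$, and put

$$M(H)=\min_m\frac{\lambda_m}{\lambda_{m+1}},\qquad\Psi(H)=\sum_i(n+1-2i)\log\lambda_i=\sum_{m<n}m(n-m)\log\frac{\lambda_m}{\lambda_{m+1}}.$$

We also use the norm

$$|x|_j=\sum_i|x^Te_i|\max\{\lambda_i/\lambda_j,\lambda_j/\lambda_i\}^{1/2},$$

which dominates both $\|x\|$ and $\|(H/\lambda_j)^{\pm1/2}x\|$. Consider pairs of the form

$$\delta=(H/\lambda_j)^{1/2}(q+z),\qquad\gamma=(1-\eta)(H/\lambda_j)^{-1/2}q,\tag{4.2}$$

where

$$|q-e_j|_j\le\eta,\qquad0<|z|_j\le2\eta^2,\qquad z^Te_j=0.\tag{4.3}$$

Both vectors in (4.2) equal $e_j+O(\eta)$. The idea of the next lemma is to choose the plane of the update so that the free matrix $D$ has little or no effect on the quantity being increased.

**Lemma 4.1**

*Let $H$ be positive definite, and let $\eta$ be small enough in terms of $n$.*

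*(a) If $n\ge3$, there is a pair of the form (4.2), (4.3) for which every member of $\mathcal U$ satisfies*

$$\log K(H^+)\ge\log K(H)+\eta^3K(H)^{-1/2}.$$

*(b) There is a pair of that form for which every Oren–Spedicato member satisfies*

$$\Psi(H^+)\ge\Psi(H)+\eta^3/M(H).$$

*(c) There is a pair, with both vectors equal to $e_j+O(\eta)$ for some $j$, for which every Broyden member satisfies*

$$\Psi(H^+)\ge\Psi(H)+\eta^3/(2nM(H)).$$

**Proof**

Let $P=\sum p_ie_ie_i^T$, with nonincreasing $p_i$ of sum zero. By (2.1) and (2.3), the update increases $\sum p_i\log\lambda_i$ by at least

$$\frac\ell{\sin\theta}\left(s^TPs-y^TPy\right)+\ell\operatorname{tr}(PD),\tag{4.4}$$

and we recall that $\ell/\sin\theta\ge1$.

(a) Take $P=e_1e_1^T-e_ne_n^T$ and $j=2$. The ratios $\lambda_1/\lambda_2$ and $\lambda_2/\lambda_n$ have product $K=K(H)$. Let $R$ be the smaller of them, and let $i\in\{1,n\}$ be the corresponding index. Put

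$$q=e_2+ae_i,\qquad z=t(e_1+e_n),\qquad a=p_i\eta R^{-1/2},\qquad t=\eta^2(R/K)^{1/2}.$$

Then (4.3) holds. The matrix $P$ is the symmetric part of $(e_1+e_n)(e_1-e_n)^T$, and $\Pi(e_1+e_n)=0$. Hence $\Pi P\Pi=0$, so that $\operatorname{tr}(PD)=0$ for every $D$. Direct calculation gives

$$s^TPs-y^TPy=\frac{2|a|t(1-at)}{\|q\|^2\|q+z\|^2}\ge|a|t=\eta^3K^{-1/2}.$$

(b) Take $p_m=n+1-2m$ for all $m$. Choose $i$ and $j=i+1$ with $\lambda_i/\lambda_j=M=M(H)$, and put

$$q=e_j+ae_i,\qquad z=te_i,\qquad a=\eta M^{-1/2},\qquad t=\eta a.$$

Then (4.3) holds, and

$$s^TPs-y^TPy=\frac{2\left((a+t)^2-a^2\right)}{\|q\|^2\|q+z\|^2}\ge2at.$$

Here $\operatorname{tr}(P\Pi)=-(p_i+p_j)$ and $\ell\le\tan\theta\le t$. For an Oren–Spedicato member $|\ell d|\le\ell^2/2$, so $|\ell\operatorname{tr}(PD)|\le nt^2\le at$. Thus (4.4) is at least $at=\eta^3/M$.

(c) Keep $P,i,j,q,a,t$ as in (b). If $p_i+p_j=0$, the pair of (b) has $\operatorname{tr}(P\Pi)=0$ and serves here too. By (2.1), inversion maps the Broyden members for $(H,\delta,\gamma)$ onto those for $(H^{-1},\gamma,\delta)$. It preserves $\Psi$ and $M$ and reverses the order of the eigenvalues. So it remains to treat $p_i+p_j>0$, in which case $0\le p_j\le n-3$ and $j<n$.

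For $\omega\in[0,\pi/2]$ put

$$y=\frac q{\|q\|},\qquad\hat z=\frac{e_i-ae_j}{\|q\|}\cos\omega+e_n\sin\omega,$$

$$\delta=(H/\lambda_j)^{1/2}(y+t\hat z),\qquad\gamma=(H/\lambda_j)^{-1/2}y.$$

The vectors $y$ and $\hat z$ are orthonormal. Both $\delta$ and $\gamma$ equal $e_j+O(\eta)$, because $\lambda_n\le\lambda_j$ and $\gamma$ has no component along $e_n$. Now

$$-\operatorname{tr}(P\Pi)=y^TPy+\hat z^TP\hat z=(p_i+p_j)\cos^2\omega+(y^TPy+p_n)\sin^2\omega.$$

The first coefficient lies in $(0,2n)$. The second is at most $-1$, since $y^TPy\le p_j+1$. We can therefore choose $\omega$, with $\cos\omega\ge1/n$, so that $\operatorname{tr}(P\Pi)=0$. Then $\operatorname{tr}(PD)=0$ for every Broyden member.

Finally, $y^TP\hat z=2a\cos\omega/(1+a^2)\ge a/n$. For $\eta\le1/(2n^2)$ this gives

$$s^TPs-y^TPy=\frac{2t\,y^TP\hat z+t^2(\hat z^TP\hat z-y^TPy)}{1+t^2}\ge\frac{2at/n-2nt^2}{1+t^2}\ge\frac{at}{2n}.\qquad\square$$

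**Lemma 4.2**

*If $\Psi(H_{j+1})\ge\Psi(H_j)+c_0/M(H_j)$ for all $j$, where $c_0>0$, then $\max_{j\le k}K(H_j)\ge ck^{n-1}$, with $c>0$ depending only on $n$ and $c_0$.*

**Proof**

Write the maximum as $e^{(n-1)\Lambda}$ and let $B=\sum_{m<n}m(n-m)$. For any one of $H_0,\dots,H_k$ put $d=\Lambda-\log M\ge0$. Each $\log(\lambda_m/\lambda_{m+1})$ lies in $[\Lambda-d,\Lambda+(n-2)d]$, so $|\Psi-B\Lambda|\le nBd$. Therefore

$$\frac1M\ge\exp\left(\frac{|\Psi-B\Lambda|}{nB}-\Lambda\right).$$

For an integer $r$, the number of indices $j<k$ with $\Psi(H_j)-B\Lambda\in[r,r+1)$ is consequently at most

$$1+c_0^{-1}\exp\left(\Lambda-\frac{|r|-1}{nB}\right).$$

Since $0\le\Psi\le nB\Lambda$, at most $nB\Lambda+2$ values of $r$ occur. Summing over them gives $k\le Ce^\Lambda$, with $C$ depending only on $n$ and $c_0$. $\square$

We can now prove that the exponents of Section 3 cannot be improved.

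**Theorem 4.1**

*Let $n\ge2$, $\kappa>1$, $0<c_1<1/2$ and $c_1<c_2<1$. There is $c>0$, depending only on these numbers, such that the following hold for every positive definite $H_0$ and every rule.*

*(a) If $n\ge3$, there are $f\in\mathcal F_\kappa$ and a line search run with $K(H_k)\ge ck^2$ for all $k$.*

*(b) If the rule selects only Oren–Spedicato members, as every rule does when $n=2$, there are $f\in\mathcal F_\kappa$ and a line search run with $\max_{j\le k}K(H_j)\ge ck^{n-1}$ for all $k$.*

*(c) If the rule selects only Broyden members, there are $f\in\mathcal F_\kappa$ and a sequence of points, not necessarily a line search run, with $\max_{j\le k}K(H_j)\ge ck^{n-1}$ for all $k$.*

**Proof**

We generate the data step by step, defining the function values as in Lemma 2.5. The rule then has all that it needs to make each selection.

For (c), take at each step the pair of Lemma 4.1(c), multiplying both vectors by a factor that makes $\|\delta_{k+1}\|\le\|\delta_k\|/4$. This does not alter $\mathcal U$. Lemmas 2.5 and 4.2 give the result.

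For (a) and (b) we must also produce the pairs of Lemma 4.1 by quasi-Newton steps. Given $H$, denote the relevant pair (4.2) by $\bar\delta,\bar\gamma$ and put

$$\bar g=-(H/\lambda_j)^{-1/2}(q+z).$$

Then $\bar\delta=-H\bar g/\lambda_j$, so $\bar\delta$ is a quasi-Newton step from a point with gradient $\bar g$. The gradient after this step is

$$\bar g^+=\bar g+\bar\gamma=-\eta(H/\lambda_j)^{-1/2}(q+z/\eta)=-\eta\left(e_j+O(\eta)\right).\tag{4.5}$$

In particular $|\bar g^{+T}\bar\delta|=O(\eta)|\bar g^T\bar\delta|$.

By (2.1), for every member $H^+$ the vector $H^+\bar g^+$ is a negative multiple of $(H/\lambda_j)^{1/2}e^{\ell X}(q+z/\eta)$. We have $\ell=O(\|z\|)$, so $(e^{\ell X}-I)(q+z/\eta)$ is a vector of length $O(\|z\|)$ in $\operatorname{span}\{q,z\}$. By (4.3) the vectors $q$ and $z/\|z\|$ are orthonormal up to errors $O(\eta)$. That vector is therefore $O(\|z\|)q+O(1)z$, and its $|\cdot|_j$ norm is $O(\eta^2)$. Thus $H^+\bar g^+$ is a negative multiple of $e_j+O(\eta)$. With (4.5), this shows that the angle between $\bar g^+$ and $H^+\bar g^+$ is at most $C\eta$, where $C$ depends only on $n$.

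Call $(H,g)$ *aligned* if $g\ne0$ and the angle between $g$ and $Hg$ is less than $2C\eta$. We start with an eigenvector $g_0$ of $H_0$. From an aligned state $(H,g)$ we take two steps, which depend on a small number $\nu>0$.

1. Take $\delta=-\alpha Hg$, with $\alpha$ such that $\|\delta\|=\|g\|$. Prescribe the new gradient to be $\nu\bar g$, where $\bar g$ is constructed from $H$ as above. Let $H'$ be the matrix selected by the rule.

2. Take $\delta'=-(\alpha\lambda_j)^{-1}H'(\nu\bar g)$ and prescribe the new gradient to be $\nu\bar g^+$, so that $\gamma'=\nu\bar\gamma$. Let $H^+$ be the matrix selected by the rule.

As $\nu\to0$, the change of gradient in the first step tends to $-g$. The angle $\theta$ of the first update then tends to zero, and $H'\to\alpha H$ uniformly over the possible selections. Hence $\delta'/\nu\to\bar\delta$.

The set (2.1) and its Oren–Spedicato part depend continuously on the data when $\theta>0$. They are unchanged when $H$ is multiplied by a positive scalar, or when $\delta$ and $\gamma$ are multiplied by the same positive scalar. So every possible $H^+$ is within $o(1)$ of a member of the same kind for $(H,\bar\delta,\bar\gamma)$.

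We can therefore fix $\nu$, before the rule makes its two selections, so that the following all hold.

- Half of the increase in Lemma 4.1(a) or (b) occurs between $H$ and $H^+$, and $K(H')\ge K(H)/2$.
- The state $(H^+,\nu\bar g^+)$ is aligned.
- $\|\delta'\|\le\|\delta\|/4$ and $\|\nu\bar g^+\|\le\|\delta'\|/4$.
- Both steps satisfy $\|\gamma_k-\delta_k\|=O(\eta)\|\delta_k\|$ and $|g_{k+1}^T\delta_k|=O(\eta)|g_k^T\delta_k|$.

Repeat this construction indefinitely. The next cycle begins with a step of length $\|\nu\bar g^+\|$, so Lemma 2.5 applies and provides $f\in\mathcal F_\kappa$. Moreover

$$f_{k+1}-f_k=\left(\tfrac12+O(\eta)\right)g_k^T\delta_k,$$

so (4.1) holds when $\eta$ is small enough in terms of $n$, $c_1$ and $c_2$.

In case (a) each cycle increases $\log K$ by at least $\eta^3/(2\sqrt K)$, and hence increases $\sqrt K$ by at least $\eta^3/4$. Together with $K(H')\ge K(H)/2$ this proves (a). In case (b) apply Lemma 4.2 to $H_0,H_2,H_4,\dots$. $\square$

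## 5. Comparison with Other Updates

Polynomial growth is not automatic, as two short examples show. In both, $H_0=I$, the vectors $e$ and $e'$ are orthonormal eigenvectors of the current $H$, and

$$\delta=e',\qquad\gamma=e'+\eta e.$$

For small $\eta$ these pairs come, after rescaling, from a function in $\mathcal F_\kappa$, by Lemma 2.5. They are not claimed to form line search runs.

For the BFGS update let $e$ and $e'$ belong to the greatest and least eigenvalues. We have $H^+\ge VHV^T$, where $V=I-\delta\gamma^T/\delta^T\gamma$, and $\|Ve\|^2=1+\eta^2$. Thus $\lambda_1(H^+)\ge(1+\eta^2)\lambda_1(H)$. Since also $\lambda_n(H^+)\le\delta^T\gamma/\gamma^T\gamma\le1$, it follows that $K(H_k)\ge(1+\eta^2)^k$.

For the optimally conditioned BFGS update, $\xi=1/b$, let $n\ge3$ and keep all pairs in one plane, which remains invariant. Let $e$ and $e'$ belong to the larger and smaller eigenvalues in that plane, so that $\tan\theta\ge\eta$. Each update multiplies the geometric mean of those two eigenvalues by $\rho$, and all the other eigenvalues by $\rho\cos\theta$. Hence $K(H_k)\ge(1+\eta^2)^{k/2}$. Members of $\mathcal U$ that are equally good for one update can therefore give exponential growth, growth of order $k^{n-1}$, or growth of order $k^2$.

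Theorem 4.1(a) applies to the update rules of the algorithms [OCBFGS], [LCHANG] and [SCAUP] of Hu and Storey. Part (b) applies to the first of these and part (c) to the first two. The runs constructed there do converge, so the theorem concerns conditioning and not failure. It does show that for $n\ge3$ no rule can guarantee $\sum1/K(H_k)=\infty$, the usual condition for deducing convergence from condition numbers alone.

The functions in our lower bounds are not claimed to be twice differentiable at the minimizer, and the step lengths are not those of a particular line search routine. We have not proved part (c) for line search runs. The constants in Theorem 3.2 are large, and its rule requires an eigenvalue optimization at each iteration. It remains open whether the order $k^2$ can be attained with $O(n^2)$ operations per update.
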